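# A Short Proof of Consistency for the Initial-Visit Emitting Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that all we see of a random walk is the order in which it discovers its states. Jun, Zhu, Rogers, Yang and Yuan studied this model of human memory search under the name INVITE. Their main theorem is that its maximum likelihood estimate (MLE) is consistent. The likelihood is discontinuous in the parameters, and their proof takes six lemmas to get around this. We give a proof of a few lines that uses only the strong law of large numbers and the inequality of arithmetic and geometric means. It yields almost sure convergence and does not need the chain to be strongly connected. We then deduce that the MLE exists for all large samples and converges at the square-root rate.

## 1 Learning a Random Walk from Its First Visits

A person asked to name as many animals as possible tends to produce runs of related words and seldom repeats one. Abbott et al. [1] explained such lists by a random walk on a semantic network in which a word is spoken only when it is first reached. Jun et al. [5] made the network learnable from the lists. They showed how to evaluate the likelihood in polynomial time, and their Theorem 6 states that its maximizer converges to the true parameters.

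The apparent obstacle to this theorem is that the distribution of the list does not depend continuously on the parameters. A walk that runs forever will eventually take a very unlikely exit from a cluster, but it will never take an exit of probability zero. The proof in [5] follows convergent subsequences of estimates, so it has to keep track of which states communicate with which, both along the subsequence and in the limit.

Our observation is that consistency needs only continuity in the opposite direction, from distributions to parameters. For INVITE this is immediate, because the first two items of a list are the first two positions of the walk. It remains to show that the fitted distribution converges, which takes one inequality. This order of argument goes back to Rao's work on multinomial models [6, 7]. We use no result from those papers or from [5].

Section 2 defines the model and gives the complete proof, followed by two consequences. Section 3 illustrates the statements on three-state chains, and Section 4 traces the origin of each idea.

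## 2 The INVITE Model and Its MLE

Fix $n\ge 2$ states. Let $\Theta$ be the set of pairs $\theta=(\pi,P)$ in which $\pi$ is a probability vector and $P$ is an $n\times n$ transition matrix with zero diagonal. This is the parameter space of [5].

Draw $X_0$ from $\pi$ and run the Markov chain $X_0,X_1,\dots$ with transition matrix $P$ forever. The *censored list* $\mathbf a=(a_1,\dots,a_M)$ records the visited states in order of first visit. For instance, a walk on three states that begins $2,3,2,3,1$ produces $(2,3,1)$. Since $X_1\ne X_0$, the list belongs to the finite set $\mathcal D$ of sequences of two or more distinct states. We write $p_\theta$ for its distribution.

### 2.1 Reading the parameters from the distribution

The relation $X_1\neq X_0$ also gives $(a_1,a_2)=(X_0,X_1)$. Hence, for every $\theta\in\Theta$ and all states $i,j$,

$$
p_\theta(a_1=i)=\pi_i,\qquad p_\theta(a_1=i,\ a_2=j)=\pi_iP_{ij}. \tag{1}
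$$

The consistency proof uses nothing else about random walks.

### 2.2 Consistency of the MLE

Let $\theta^*=(\pi^*,P^*)\in\Theta$ be the true parameter, and let $\mathbf a^{(1)},\mathbf a^{(2)},\dots$ be independent lists drawn from $p^*=p_{\theta^*}$. Define the likelihood, and the set of parameters that fit the data at least as well as the truth, by

$$
L_m(\theta)=\prod_{t=1}^m p_\theta(\mathbf a^{(t)}),\qquad
\Theta_m=\{\theta\in\Theta : L_m(\theta)\ge L_m(\theta^*)\}.
$$

An MLE is any maximizer of $L_m$ over $\Theta$, so every MLE lies in $\Theta_m$.

Theorem 6 of [5] assumes that $\pi^*$ is positive and that $P^*$ is strongly connected. We need only the first condition.

**Assumption A.** *$\pi^*_i>0$ for every state $i$.*

**Theorem 1.** *Under Assumption A, with probability one, every sequence $(\theta_m)$ such that $\theta_m\in\Theta_m$ for all large $m$ converges to $\theta^*$. In particular, the MLE of INVITE is strongly consistent.*

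*Proof.* Let $f_m(\mathbf a)$ be the fraction of the first $m$ lists that equal $\mathbf a$. With probability one, every observed list has $p^*(\mathbf a^{(t)})>0$ and, by the strong law of large numbers, $f_m\to p^*$. Fix such an outcome. In the Euclidean space $\mathbb R^{\mathcal D}$, define

$$
v_\theta(\mathbf a)=\sqrt{p_\theta(\mathbf a)},\qquad
u_m(\mathbf a)=\frac{f_m(\mathbf a)}{\sqrt{p^*(\mathbf a)}},
$$

where $0/0=0$. Each $v_\theta$ is a unit vector, and $u_m\to v_{\theta^*}$.

For $\theta\in\Theta_m$, the inequality of arithmetic and geometric means gives

$$
\langle u_m,v_\theta\rangle
=\frac1m\sum_{t=1}^m\sqrt{\frac{p_\theta(\mathbf a^{(t)})}{p^*(\mathbf a^{(t)})}}
\ \ge\ \left(\frac{L_m(\theta)}{L_m(\theta^*)}\right)^{1/(2m)}\ \ge\ 1, \tag{2}
$$

and therefore

$$
\|v_\theta-u_m\|^2=1-2\langle u_m,v_\theta\rangle+\|u_m\|^2\ \le\ \|u_m\|^2-1. \tag{3}
$$

The right side tends to $\|v_{\theta^*}\|^2-1=0$. Thus $v_{\theta_m}\to v_{\theta^*}$, and squaring coordinates gives $p_{\theta_m}\to p^*$.

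Write $\theta_m=(\pi^{(m)},P^{(m)})$. By (1), $\pi^{(m)}_i\to\pi_i^*$ and $\pi^{(m)}_iP^{(m)}_{ij}\to\pi_i^*P^*_{ij}$. Since $\pi_i^*>0$, it follows that $P^{(m)}_{ij}\to P^*_{ij}$. $\square$

### 2.3 Existence and rate of convergence

The proof of the consistency theorem is now complete. The next two results are additions to it, and they are proved in the supplementary material.

The statement in [5] takes for granted that a maximizer exists. Section 3 shows that this can fail for a given sample. Theorem 2 shows that almost surely it fails only finitely often.

**Theorem 2.** *Under Assumption A, with probability one, $L_m$ attains its maximum on $\Theta$ for all large $m$.*

The rate of convergence is left open in [5, Section 5]. Taking the expectation of the right side of (3) supplies one. Let $N$ be the number of lists with $p^*(\mathbf a)>0$, and let $\|\cdot\|_\infty$ denote the largest absolute entry.

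**Theorem 3.** *Under Assumption A, let $m\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every $\theta\in\Theta_m$ satisfies*

$$
\|\theta-\theta^*\|_\infty\le\frac{4}{\min_i\pi_i^*}\sqrt{\frac{N-1}{m\delta}}.
$$

## 3 Toy Examples

**A discontinuous likelihood with no maximizer.** Let $n=3$ and suppose the sample consists of the lists $(1,2,3)$ and $(2,1,3)$. Take $\pi=(\tfrac12,\tfrac12,0)$, $P_{12}=P_{21}=1-\varepsilon$, $P_{13}=P_{23}=\varepsilon$ and $P_{31}=1$. For $\varepsilon>0$ the walk reaches state 3 almost surely, so $L_2=(1-\varepsilon)^2/4$. For $\varepsilon=0$ it never does, so $L_2=0$.

For arbitrary $\theta$, (1) gives $L_2(\theta)\le\pi_1\pi_2P_{12}P_{21}\le\tfrac14$. The value $\tfrac14$ would require $P_{12}=P_{21}=1$, which makes both lists impossible. The supremum is thus $\tfrac14$ and is not attained. This sample has positive probability under the simple random walk on a triangle with a uniform start, a model that meets all the assumptions of [5].

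**Assumption A cannot simply be dropped.** Let $\pi=(1,0,0)$, $P_{12}=P_{31}=1$, $P_{23}=s$ and $P_{21}=1-s$, where $0<s<1$. Each of these chains is strongly connected, and each produces $(1,2,3)$ almost surely. No estimator can recover $s$.

## 4 Related Work

The only earlier proof of consistency for INVITE that we know is that of Jun et al. [5]. It draws on the decomposition of a chain into transient states and closed classes, a description of the possible lists, the fundamental matrix, and identifiability. Its six lemmas treat in turn:

1. where the limiting log likelihood is finite;
2. the uniqueness of its maximizer;
3. the support and class decomposition of the MLE;
4. continuity of list probabilities along a convergent subsequence of MLEs;
5. finiteness of the limiting log likelihood at the limit of that subsequence;
6. convergence of the maximized log likelihood, through uniform convergence near that limit.

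The proof of Theorem 1 needs none of these steps. The identities (1) do appear in [5], in the proof of identifiability. They also justify the First-Edge estimator of Abrahao et al. [2], which serves as a baseline there. The difference is that we apply them to the *fitted* distribution, and use them to invert $\theta\mapsto p_\theta$ continuously rather than only to show that it is injective.

The general strategy is classical. Rao [6, 7] proved that the maximum likelihood estimate of a multinomial distribution is consistent, and that a parameter inherits consistency when it is a continuous function of the distribution. See also Birch [3] and Brøns and Keiding [4]. Combined with (1), that theory would also give the consistency of INVITE, although we have not seen this pointed out. Its usual proof compares Kullback–Leibler divergences and then needs a separate inequality to pass from divergence to distance. In our proof the distance bound comes from expanding a square.

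Square roots of likelihood ratios are a standard tool for Hellinger consistency, as in van de Geer [8] and Wong and Shen [9]. Inequality (2) is a form of the basic inequality in that literature. There it is followed by entropy bounds for an empirical process, which (3) replaces on a finite sample space. We claim no new general principle. The contribution is a short, self-contained proof for INVITE built from these ideas.

## 5 Discussion

The proof tolerates inexact optimization. Suppose the average log likelihood of $\theta_m$ falls short of that of $\theta^*$ by at most $\varepsilon_m\to0$. Then the lower bound in (2) becomes $e^{-\varepsilon_m/2}\ge1-\varepsilon_m/2$, the right side of (3) grows by at most $\varepsilon_m$, and the conclusion is unchanged.

Theorem 3 is of limited practical use for large vocabularies, because $N$ can be $n!$. Moreover, the argument recovers the parameters from the first two items alone. It therefore does not explain the advantage of the MLE over First-Edge seen in the experiments of [5]. That would require measuring the information carried by the later items.

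---

# Supplementary Material

Nothing below is used in the proof of Theorem 1.

## A The Proof of Theorem 2

We use a standard fact about finite Markov chains: a set that can be reached from every state is almost surely reached.

Choose $r>0$ smaller than every positive entry of $\theta^*$, and let

$$
K=\{\theta\in\Theta:\|\theta-\theta^*\|_\infty\le r\}.
$$

This set is compact, and every transition possible under $\theta^*$ is possible under each $\theta\in K$. Almost surely $\Theta_m\subseteq K$ for all large $m$. Otherwise we could take $\theta_m\in\Theta_m\setminus K$ for infinitely many $m$, and $\theta_m=\theta^*$ for the rest, contradicting Theorem 1.

**Case 1: $P^*$ is strongly connected.** For $\theta\in K$ the walk almost surely visits every state, and the list is complete at the first time this has happened. Hence on $K$,

$$
p_\theta(\mathbf a)=\sum_{(x_0,\dots,x_T)}\pi_{x_0}P_{x_0x_1}\cdots P_{x_{T-1}x_T}. \tag{4}
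$$

The sum is over all finite paths that have first-visit order $\mathbf a$ and finish covering the state space exactly at their last step. This index set does not depend on $\theta$.

As a sum of nonnegative continuous functions, $p_\theta(\mathbf a)$ is lower semicontinuous on $K$. It equals $1-\sum_{\mathbf b\ne\mathbf a}p_\theta(\mathbf b)$, so it is also upper semicontinuous. Thus $L_m$ is continuous on $K$ and has a maximizer $\hat\theta$ there. Once $\Theta_m\subseteq K$, every $\theta\notin K$ has $L_m(\theta)<L_m(\theta^*)\le L_m(\hat\theta)$, so $\hat\theta$ is a global maximizer.

**Case 2: $P^*$ is arbitrary.** Let $W_1,\dots,W_k$ be the closed communicating classes of $P^*$. Let $K'$ consist of those $\theta\in K$ under which no transition leaves any $W_\ell$. It is compact and contains $\theta^*$.

Under $\theta\in K'$, the walk almost surely enters some $W_\ell$, covers it, and emits nothing further. So (4) holds on $K'$ with paths stopped when they first finish covering one of the $W_\ell$. As in Case 1, $L_m$ is continuous on $K'$.

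By Assumption A, almost surely the sample eventually contains, for each $\ell$, a list that starts in $W_\ell$ and hence has all its entries in $W_\ell$. Let $\theta\in K\setminus K'$. Then some $W_\ell$ has an exit, which can be reached from all of its states. A walk started in $W_\ell$ therefore leaves it almost surely. The observed list for that class has probability zero under $\theta$, so $L_m(\theta)=0$. Hence $\Theta_m\subseteq K'$ for all large $m$, and we conclude as in Case 1. $\square$

## B The Proof of Theorem 3

Put $\chi^2=\|u_m\|^2-1$. This is nonnegative by (3) applied to $\theta^*$, and we take $\chi\ge0$. Since $mf_m(\mathbf a)$ is binomial,

$$
\mathbb E\chi^2=\sum_{\mathbf a:\,p^*(\mathbf a)>0}\left(p^*(\mathbf a)+\frac{1-p^*(\mathbf a)}m\right)-1=\frac{N-1}m.
$$

By Markov's inequality, $\chi^2\le(N-1)/(m\delta)$ with probability at least $1-\delta$.

Let $\theta\in\Theta_m$. By (3), both $v_\theta$ and $v_{\theta^*}$ are within $\chi$ of $u_m$. The Cauchy–Schwarz inequality then gives

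$$
\sum_{\mathbf a}|p_\theta(\mathbf a)-p^*(\mathbf a)|\le\|v_\theta-v_{\theta^*}\|\,\|v_\theta+v_{\theta^*}\|\le4\chi.
$$

So the means under $p_\theta$ and $p^*$ of any function $g:\mathcal D\to[-1,1]$ differ by at most $4\chi$.

Taking $g=\mathbb 1_{\{a_1=i\}}$ gives $|\pi_i-\pi_i^*|\le4\chi$. Next take $g=\mathbb 1_{\{a_1=i\}}\,(P_{ij}-\mathbb 1_{\{a_2=j\}})$. By (1), its mean is $0$ under $p_\theta$ and $\pi_i^*(P_{ij}-P^*_{ij})$ under $p^*$, so $|P_{ij}-P_{ij}^*|\le4\chi/\pi_i^*$. Together these give $\|\theta-\theta^*\|_\infty\le4\chi/\min_i\pi_i^*$, and the bound on $\chi$ completes the proof. $\square$
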